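# When Does Dimension Determine a Steerable Feature? Casimir Moments in 3D Equivariant Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. showed that, on full-rank spatial embeddings, steerable features of equal dimension carry the same information whatever their types. Their correspondence has no guaranteed regularity, and their equivalence of networks is restricted to fully connected graphs. In this study, we determine the exact continuous form of their theorem. For rotations acting on $m$ vectors, two feature spaces of equal dimension can be converted into each other continuously if and only if their first $\lfloor (m-1)/2\rfloor$ Casimir moments agree. The dimension is the zeroth moment. When the moments agree, the conversion can be taken to be a real-analytic isometry. When they do not, even nonlinear conversions fail. Furthermore, we show that $3(m-3)$ additional dimensions of arbitrary types remove every obstruction, and that this number is optimal for $\mathrm O(3)$. Finally, we extend the comparison to smooth networks on graphs of maximum degree $\Delta$ with asymmetric neighborhoods, at an additive cost of $\Theta(\Delta)$ dimensions.

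## 1 Introduction

Many learning tasks on molecules and point clouds are symmetric under Euclidean motions. Equivariant graph neural networks (GNNs) respect this symmetry by storing steerable features at each node. These features split into irreducible pieces of types $l=0,1,2,\dots$, where scalars have type 0 and vectors have type 1. High types are expensive, so it matters whether they offer anything that the same number of low-type coordinates does not.

### 1.1 Remarks on earlier studies

Wang et al. [1] prove that steerable features of a full-rank embedding correspond bijectively to invariant features of the same dimension (their Theorems 3 and 5 and Corollaries 2 and 3). They deduce that GNNs of equal feature dimension are equivalent on fully connected graphs (their Theorem 4). The proof selects a frame on every orbit by the axiom of choice, so it can turn a continuous feature into a discontinuous one, as they point out. Dym, Lawrence and Siegel [2] prove that continuous canonicalization is impossible in general. Converting one feature type to another does not require a frame, however. **This leaves open which feature spaces are equivalent for continuous networks.**

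Other studies concern the separation of inputs. Joshi et al. [3] introduce the geometric Weisfeiler–Leman test. Sverdlov and Dym [4] separate generic connected graphs with vector features, and Dym et al. [5] separate all point clouds with them. In the opposite direction, [6; 7] study the degeneration of features on symmetric inputs. **These results do not compare two prescribed feature spaces**, and the extension of that comparison to sparse graphs is posed as future work in [1].

### 1.2 Our contributions

- We classify $\mathrm{SO}(3)$-steerable spaces up to continuous conversion, for every number of points and every feature dimension. **A finite list of Casimir moments is a complete invariant** (Theorem 1). For $\mathrm O(3)$, the same list is complete up to replication of the channels (Theorem 2).
- We show that **types are irrelevant, even for analytic features, after $3(m-3)$ dimensions are added**. The number is optimal for $\mathrm O(3)$ and of optimal order for $\mathrm{SO}(3)$ (Theorem 3).
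- We obtain the same exact criterion for networks on fully connected graphs (Theorem 4).
- **We remove full connectivity while keeping smoothness and depth** (Theorem 5). On graphs of maximum degree $\Delta$ with asymmetric neighborhoods, scalars and vectors of total dimension $d+18\Delta$ reproduce every network of feature dimension $d$.

## 2 Background

**Steerable vector spaces.** Let $G$ be $\mathrm{SO}(3)$ or $\mathrm O(3)$. A *steerable space* is a finite-dimensional real orthogonal representation of $G$. We write $V_l$ for the irreducible representation of $\mathrm{SO}(3)$ of dimension $2l+1$. For both groups, $V_0$ is the trivial representation and $V_1=\mathbb R^3$ is the standard one. We put
$$\mathbb X_r=\{X\in\mathbb R^{3\times m}:\operatorname{rank}X=r\}.$$

**Casimir moments.** Suppose that $V$, restricted to $\mathrm{SO}(3)$, contains $V_l$ with multiplicity $a_l$. Define
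$$\mu_j(V)=\sum_l a_l\,(2l+1)\,\big(l(l+1)\big)^j,\qquad j\ge0 .$$
This is the trace on $V$ of the $j$-th power of the squared angular momentum. In particular, $\mu_0(V)=\dim V$.

**Geometric GNNs.** Each node $i$ has a position $x_i\in\mathbb R^3$, a label $c_i$ from a fixed finite set, and invariant attributes $f_i^{(0)}\in\mathbb R^n$. With $x_{ij}=x_i-x_j$, a *$V$-network* computes
$$f_i^{(t+1)}=\Lambda_t\Big(c_i,\ f_i^{(t)},\ \{\!\!\{(c_j,f_j^{(t)},x_{ij}):j\in\mathcal N_i\}\!\!\}\Big)\in V .\tag{1}$$
Each layer $\Lambda_t$ is equivariant. It is the composite of the aggregate and update functions of [1], and the attribute dimension $n$ is part of the network. The *star* of $i$ is $S_i=\{\!\!\{(c_j,x_{ij}):j\in\mathcal N_i\}\!\!\}$.

On a class of graphs, the layers are defined for the stars that occur in the class and for all feature values. A network is $C^p$ if, for every fixed degree and fixed labels, each layer is $C^p$ in its remaining arguments. Here $0\le p\le\infty$.

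## 3 Main theory

**Conversions between steerable spaces.** The following notion expresses that $W$ can carry whatever $V$ carries.

**Definition 1.** A *conversion* from $V$ to $W$ over $\mathbb X_r$ is a map $\Phi:\mathbb X_r\times V\to W$ such that $\Phi(gX,gv)=g\Phi(X,v)$ and every $\Phi(X,\cdot)$ is injective. It is *linear* if $\Phi(X,v)=T(X)v$ for a matrix $T(X)$, and *isometric* if also $T(X)^\top T(X)=I$.

A conversion replaces a feature $f(X)\in V$ by $\Phi(X,f(X))\in W$ without loss. Corollary 3 of [1] is the isometric conversion $T(X)=\rho_W(g_X)\rho_V(g_X)^{-1}$, where $g_X$ is the chosen frame. Conversely, under any isometric conversion between spaces of equal dimension, the corresponding invariant features of [1] agree up to an invariant orthogonal matrix. We ask when a conversion can be continuous. The theorems are proved in Appendix A.

### 3.1 Comparing steerable features of the same dimension

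**Theorem 1.** *Let $G=\mathrm{SO}(3)$, $r\in\{2,3\}$, $m\ge r$, and*
$$k=\Big\lfloor\frac{m-r}{2}\Big\rfloor+1 .$$
*For steerable spaces $V,W$ of the same dimension, the following are equivalent.*

1. *There is a real-analytic isometric conversion from $V$ to $W$ over $\mathbb X_r$.*
2. *There is a continuous, possibly nonlinear, conversion from $V$ to $W$ over $\mathbb X_r$.*
3. *$\mu_j(V)=\mu_j(W)$ for $0\le j<k$.*

Ranks 2 and 3 are the ranks for which [1, Theorem 5] finds that only the dimension matters. When the conditions hold, we call $V$ and $W$ *equivalent*. Then $f\mapsto Tf$ is a bijection between their equivariant functions. It preserves pointwise inner products and every differentiability class.

**Corollary 1.** *In the setting of Theorem 1:*

1. *All spaces of equal dimension are equivalent if and only if $m\le r+1$.*
2. *There are non-isomorphic equivalent spaces with types at most $L$ if and only if $m<2L+r$.*
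3. *For every $V$ there are $U,W$ with types at most $k-1$ such that $V\oplus U$ is equivalent to $W$. The bound $k-1$ cannot be lowered.*

Reflections add further obstructions, but these disappear when the channels are replicated.

**Theorem 2.** *Let $G=\mathrm O(3)$, $m\ge3$, $k=\lfloor(m-1)/2\rfloor$ and $\dim V=\dim W$. A continuous conversion from $V^{\oplus N}$ to $W^{\oplus N}$ over $\mathbb X_3$ exists for some $N\ge1$ if and only if $\mu_j(V)=\mu_j(W)$ for $j<k$. In that case, there is a real-analytic isometric one with $N=2^{\lfloor m/2\rfloor+1}$.*

*If $V$ is a scalar and $W$ a pseudoscalar, a continuous linear conversion requires $2^{\lfloor(m-3)/2\rfloor}$ to divide $N$.*

### 3.2 The cost of continuity

The next result recovers the conclusion of [1] for all types, with analytic regularity. Put
$$\kappa(m)=3(m-3)\ \text{ for }\mathrm O(3),\qquad \kappa(m)=2\lfloor (m-3)/2\rfloor\ \text{ for }\mathrm{SO}(3).$$

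**Theorem 3.** *Let $G$ be either group and let $m\ge3$.*

1. *If $\dim W\ge\dim V+3(m-3)$, there is a real-analytic isometric conversion from $V$ to $W$ over $\mathbb X_3$.*
2. *For every steerable space $H$ there is a steerable space $V$ with the following property. Let $W=V_0^{\oplus n}\oplus H$ satisfy $\dim W<\dim V+\kappa(m)$. Then every continuous equivariant $\Phi:\mathbb X_3\times V\to W$ has $\Phi(X,v)=\Phi(X,-v)$ for some unit vector $v$ and some $X$ with $XX^\top=I$.*

**Remark 1.** The cost in part 1 depends on neither the feature dimension nor the types. The failure in part 2 occurs at a perfectly conditioned embedding, and it forces an error of at least 1 in any reconstruction of unit vectors.

### 3.3 Comparing geometric GNNs

Consider two networks with the same inputs and with features $f$ and $\tilde f$. We use a strong comparison for positive results and a weak one for negative results.

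- The second network *reproduces* the first if $\tilde f_i^{(t)}=T_if_i^{(t)}$ for all $t\ge1$, where $T_i$ is a linear isometry depending only on $(c_i,S_i)$.
- It *retains* the first if for every $t\ge1$ there is $t'\ge1$ such that $\tilde f_i^{(t')}$ determines $f_i^{(t)}$ as the attributes vary. Here the graph, labels, positions and node are arbitrary but fixed.

Let $\mathcal K_m$ be the class of complete graphs on $m+1$ non-coplanar nodes labelled $0,\dots,m$. The labels make explicit the column order that [1] uses to recover $X$ at a node.

**Theorem 4.** *Let $G=\mathrm{SO}(3)$, $m\ge3$ and $\dim V=\dim W$, and consider networks on $\mathcal K_m$.*

1. *If $\mu_j(V)=\mu_j(W)$ for $j<\lfloor(m-1)/2\rfloor$, every $C^p$ $V$-network is reproduced by a $C^p$ $W$-network.*
2. *Otherwise, there is a one-layer real-analytic $V$-network that no continuous $W$-network of any depth retains.*

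*For both groups, the conclusion of part 1 also holds for all $V,W$ with $\dim W\ge\dim V+3(m-3)$.*

**Remark 2.** Theorem 4 also holds without labels, on the class of non-coplanar configurations whose nodes have distinct distances to the centroid.

We now drop full connectivity. Let $\mathcal S_\Delta$ be the class of graphs of maximum degree at most $\Delta$ in which every star consists of distinct pairs and has trivial stabilizer in $G$. The number of nodes is arbitrary, and all labels may coincide.

**Theorem 5.** *Let $G$ be either group, let $\Delta\ge3$, let $U$ be any faithful steerable space, and put*
$$H=V_0^{\oplus6\Delta}\oplus U^{\oplus(\dim U+3\Delta-3)} .$$
*If $\dim W\ge\dim V+3\Delta$, there is a smooth equivariant map $D:W\oplus H\to V$ with the following property. For every $C^p$ $V$-network on $\mathcal S_\Delta$, there is a $C^p$ $(W\oplus H)$-network with*
$$D\big(\tilde f_i^{(t)}\big)=f_i^{(t)}\qquad\text{for all graphs, nodes and }t\ge1 .$$

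*The additive order $\Delta$ is optimal when at least $\Delta+1$ labels are available. Namely, let $H'$ be a steerable space and $b\ge0$ an integer. If continuous $(W\oplus H')$-networks retain all smooth $V$-networks whenever $\dim W\ge\dim V+b$, then $b+\dim H'\ge\kappa(\Delta)$.*

Taking $U=V_1$ and $W=V_0^{\oplus(d+3\Delta)}$ gives the following.

**Corollary 2.** *On $\mathcal S_\Delta$, every network of feature dimension $d$ is simulated exactly by a network with types at most 1 and feature dimension $d+18\Delta$. The two networks have the same depth and differentiability.*

**Some remarks.** Like those of [1], these results concern what features can carry. They do not bound the cost of implementing the layers in a particular architecture. We do not determine the exact $\mathrm O(3)$ criterion without replication. The optimal $\mathrm{SO}(3)$ cost in Theorem 3 is only located between $m-4$ and $3m-9$.

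## 4 Additional related works

**Scalarization and local frames.** Villar et al. [8] express vector features through invariant coefficients of the input vectors. This resembles Theorem 3 with a scalar target, but it uses $m$ coefficients for each vector channel. Lippmann et al. [9] transport tensorial messages between local frames. The proof of Theorem 5 has the same pattern, with smooth conversions in place of frames.

**Topological ingredients.** Viewing equivariant functions as sections of associated bundles is standard. Exterior-power relations are a standard tool in the K-theory of Grassmannians [10; 11], and the one we use expresses the vanishing of a KO-Pontryagin class in the sense of [12]. Such relations give only stable isomorphisms. Theorem 1 is exact because equality of moments forces the dimension into the stable range (Lemma 3). The use of Chebyshev test polynomials there is in the spirit of [13]. Lemma 5 is a form of the parametrized Borsuk–Ulam theorem [14]. Theorem 3(1) is an application of classical obstruction theory.

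## 5 An illustrative example

Let $G=\mathrm{SO}(3)$ and compare two spaces of dimension 15.

| Space | $\mu_0$ | $\mu_1$ | $\mu_2$ |
|---|---|---|---|
| $V_1^{\oplus5}$ | 15 | 30 | 60 |
| $V_2\oplus V_0^{\oplus10}$ | 15 | 30 | 180 |

By Theorem 1, they are equivalent over $\mathbb X_3$ exactly when $m\le6$. For $m\ge5$, neither is equivalent to 15 scalars, so no continuous equivariant frame exists.

For $m=5$ there is an explicit polynomial conversion. Write five vectors as $Y\in\mathbb R^{3\times5}$. Let $\omega(X)$ be the antisymmetric $5\times5$ matrix that is Hodge dual to the wedge of the rows of $X$. Put
$$\Phi(X,Y)=\Big((YX^\top+XY^\top)_0,\ \ X^\top Y-Y^\top X+\operatorname{tr}(YX^\top)\,\omega(X)\Big),$$
where the subscript denotes the traceless part. The first entry has type 2, and the second consists of ten invariants.

To check injectivity, suppose that $\Phi(X,Y)=0$. The form $\omega(X)$ is nonzero on the plane $\ker X$, so restricting the second entry to this plane gives $\operatorname{tr}(YX^\top)=0$. Hence $X^\top Y=Y^\top X$, which forces $Y=AX$ with $A$ symmetric. The first entry now gives $AS+SA=0$ for the positive definite matrix $S=XX^\top$. Thus $A=0$.

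## 6 Concluding remarks

We highlight two findings. (1) For continuous rotation-equivariant networks, the dimension is the first of a sequence of invariants, and one more invariant becomes visible with every two additional points. (2) The effect of these invariants is additive. On asymmetric neighborhoods, any choice of types can be offset by a number of dimensions proportional to the neighborhood size.

## References

[1] S.-H. Wang, Y.-C. Hsu, J. Baker, A. Bertozzi, J. Xin, B. Wang. Rethinking the benefits of steerable features in 3D equivariant graph neural networks. ICLR, 2024.

[2] N. Dym, H. Lawrence, J. W. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.

[3] C. K. Joshi, C. Bodnar, S. V. Mathis, T. Cohen, P. Liò. On the expressive power of geometric graph neural networks. ICML, 2023.

[4] Y. Sverdlov, N. Dym. On the expressive power of sparse geometric MPNNs. ICLR, 2025.

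[5] N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384.

[6] J. Cen, A. Li, N. Lin, Y. Ren, Z. Wang, W. Huang. Are high-degree representations really unnecessary in equivariant graph neural networks? NeurIPS, 2024.

[7] N. Lin, J. Cen, A. Li, W. Huang, H. Sun. Reducing symmetry increase in equivariant neural networks. arXiv:2608.12010.

[8] S. Villar, D. W. Hogg, K. Storey-Fisher, W. Yao, B. Blum-Smith. Scalars are universal: equivariant machine learning, structured like classical physics. NeurIPS, 2021.

[9] P. Lippmann, G. Gerhartz, R. Remme, F. A. Hamprecht. Beyond canonicalization: how tensorial messages improve equivariant message passing. ICLR, 2025.

[10] P. Sankaran, P. Zvengrowski. K-theory of oriented Grassmann manifolds. Math. Slovaca 47, 1997.

[11] S. Podder, P. Sankaran. K-theory of real Grassmann manifolds. arXiv:2204.09441.

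[12] D. W. Anderson, E. H. Brown, F. P. Peterson. SU-cobordism, KO-characteristic numbers, and the Kervaire invariant. Ann. of Math. 83, 1966.

[13] P. Borwein, T. Erdélyi, G. Kós. Littlewood-type problems on [0,1]. Proc. London Math. Soc. 79, 1999.

[14] A. Dold. Parametrized Borsuk–Ulam theorems. Comment. Math. Helv. 63, 1988.

[15] D. Husemoller. *Fibre Bundles*, 3rd ed. Springer, 1994.

[16] S. P. Novikov. Topological invariance of rational Pontrjagin classes. Dokl. Akad. Nauk SSSR 163, 1965.

[17] R. Kirby, L. Siebenmann. *Foundational Essays on Topological Manifolds, Smoothings, and Triangulations*. Princeton, 1977.

[18] J. F. Adams. Vector fields on spheres. Ann. of Math. 75, 1962.

## A Missing proofs

Besides basic properties of characteristic classes and compact group actions, we use three published facts.

- **(F1)** Over a CW complex of dimension $n$, a real vector bundle of rank $d$ embeds in every bundle of rank at least $d+n$. Two stably isomorphic real bundles of the same rank $d>n$ are isomorphic [15]. For smooth bundles with metrics, an embedding can be made smooth and isometric by approximation and polar decomposition.
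- **(F2)** Real vector bundles over a compact manifold that are isomorphic as topological microbundles have the same rational Pontryagin classes [16; 17]. A fibre-preserving open embedding that preserves the zero section is such an isomorphism.
- **(F3)** If the sum of $N$ copies of the tautological line bundle over $\mathbb{RP}^a$ is trivial, then $2^{\lfloor a/2\rfloor}$ divides $N$ [18].

### A.1 Preliminary lemmas

Let $P\subset\mathbb X_r$ be the compact manifold of matrices whose nonzero singular values all equal 1. In each case below, $G$ acts freely on $P$. Taking row spaces identifies $B=P/G$ as follows.

| Group and rank | $B$ |
|---|---|
| $\mathrm{SO}(3)$, $r=3$ | oriented 3-planes in $\mathbb R^m$ |
| $\mathrm{SO}(3)$, $r=2$ | 2-planes in $\mathbb R^m$ |
| $\mathrm O(3)$, $r=3$ | 3-planes in $\mathbb R^m$ |

Thus $\dim B=r(m-r)$. Write $E_V=P\times_GV$ and $E=E_{V_1}$. The assignment $V\mapsto E_V$ induces a ring homomorphism from the real representation ring $RO(G)$ to $KO(B)$.

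Each $Q\in P$ maps its row space isometrically into $\mathbb R^3$. Hence $E$ is the tautological bundle when $r=3$. When $r=2$, it is the tautological bundle plus a line bundle.

**Lemma 1.** *If $E_V$ embeds in $E_W$, there is a real-analytic isometric conversion from $V$ to $W$ over $\mathbb X_r$.*

*Proof.* An embedding is a continuous equivariant map $T_0:P\to\operatorname{Hom}(V,W)$ with injective values. Approximate it uniformly by a polynomial map and average over $G$. Averaging does not increase the error. Since $P$ is compact, we obtain an equivariant polynomial map $T_1$ with injective values on $P$. Then $T_2=T_1(T_1^\top T_1)^{-1/2}$ is analytic, equivariant and isometric.

The polar factor $\pi(X)=(XX^\top)^{-1/2}X$, with the inverse taken on the range of $X$, is an equivariant map $\mathbb X_r\to P$. It is analytic because the nonzero eigenvalues of $XX^\top$ are locally bounded away from zero on $\mathbb X_r$. Take $T=T_2\circ\pi$. ∎

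Put $y=[V_1]-3$. By the Clebsch–Gordan rule, $[V_l]$ is a monic integer polynomial of degree $l$ in $y$. Hence $RO(\mathrm{SO}(3))=\mathbb Z[y]$.

**Lemma 2.** *Write $[V]-[W]=\sum_l\delta_l[V_l]$ in $RO(\mathrm{SO}(3))$. The following are equivalent:*

1. *$\mu_j(V)=\mu_j(W)$ for $0\le j<k$;*
2. *$\sum_l\delta_l\sum_{|n|\le l}n^{2j}=0$ for $0\le j<k$;*
3. *$y^k$ divides $[V]-[W]$ in $\mathbb Z[y]$.*

*Proof.* At a rotation through $\theta$, the character of $[V]-[W]$ is
$$\chi(\theta)=\sum_l\delta_l\sum_{|n|\le l}e^{in\theta}=\frac{\sum_l\delta_l\sin\big((2l+1)\theta/2\big)}{\sin(\theta/2)} .$$
Each condition says that $\chi(\theta)=O(\theta^{2k})$. For condition 2, expand the first expression. For condition 1, expand the numerator of the second and use $(2l+1)^2=4l(l+1)+1$. For condition 3, note that the character $2\cos\theta-2$ of $y$ vanishes to order exactly two at $\theta=0$. ∎

**Lemma 3.** *Let $k\ge2$. If non-isomorphic $\mathrm{SO}(3)$-steerable spaces $V,W$ satisfy $\mu_j(V)=\mu_j(W)$ for $j<k$, then their common dimension $d$ exceeds $6k-3$.*

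*Proof.* Let $L$ be the largest index with $\delta_L\ne0$. Lemma 2 gives $L\ge k$. Let $C$ be the Chebyshev polynomial of degree $2k-2$, and put $R(x)=C(x/(2L-1))$. Since $R$ is even, $R(2l+1)$ is a polynomial of degree $k-1$ in $l(l+1)$. Therefore
$$\sum_l\delta_l(2l+1)R(2l+1)=0 .\tag{2}$$

For $l<L$ we have $|R(2l+1)|\le1$. Also, $C(1)=1$, $C'(1)=(2k-2)^2$, and $C$ is convex on $[1,\infty)$. Hence
$$R(2L+1)\ge1+\frac{8(k-1)^2}{2L-1}.$$
By (2), $\sum_{l<L}|\delta_l|(2l+1)\ge(2L+1)R(2L+1)$. It follows that
$$2d\ge\sum_{l\le L}|\delta_l|(2l+1)\ge(2L+1)\big(1+R(2L+1)\big)>2(2L+1)+8(k-1)^2 .$$
Thus $d>2k+1+4(k-1)^2\ge6k-3$. ∎

**Lemma 4.** *Let $\mathcal A$ be a commutative ring, let $y,\sigma\in\mathcal A$, and put $q(t)=(1+t)^2+yt$. If $(1+t)q(t)$ divides $(1+t)^{2k+1}(1+\sigma t)$ in $\mathcal A[t]$, then $y^k=0$.*

*Proof.* Cancel the monic factor $1+t$ and work modulo $q$. There $t$ is a unit and $(1+t)^2=-yt$, so $y^k(1+\sigma t)=0$. The $\mathcal A$-module $\mathcal A[t]/(q)$ is free with basis $1,t$. Hence $y^k=0$. ∎

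### A.2 Proofs for Section 3.1

*Proof of Theorem 1.* The implication 1 ⇒ 2 is immediate. By the definition of $k$,
$$2k-2+r\le m\le2k-1+r .$$

**2 ⇒ 3.** Let $K=\mathrm{SO}(2)$ be the group of rotations about the third axis, and let
$$Z=\Big\{z\in\mathbb C^{2k}:\sum_az_a^2=0,\ \|z\|^2=2\Big\}.$$
The group $K$ acts on $Z$ by unit complex scalars. For $z\in Z$, the vectors $\operatorname{Re}z$ and $\operatorname{Im}z$ are orthonormal. Let $X(z)$ have these vectors, padded with zeros, as its first two rows. Its third row is $0$ if $r=2$, and the coordinate vector $e_{2k+1}$ if $r=3$. This defines a $K$-equivariant map $Z\to P$.

There is nothing to prove when $k=1$. For $k\ge2$, the quotient $\mathcal Q=Z/K$ is a smooth projective quadric of complex dimension $2k-2$. Let $\mathcal L=Z\times_K\mathbb C$ and $h=c_1(\mathcal L)$. Up to sign, $h$ is the hyperplane class, so $h^{2j}\ne0$ rationally for $j<k$.

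Given a continuous conversion $\Phi$, the formula
$$[z,v]\longmapsto\big[z,\ \Phi(X(z),v)-\Phi(X(z),0)\big]$$
defines a continuous injection $Z\times_KV\to Z\times_KW$. It preserves fibres and zero sections. The two total spaces are manifolds of the same dimension, so the injection is an open embedding by invariance of domain. By (F2), the two bundles have the same rational Pontryagin classes.

As a real bundle,
$$Z\times_KV_l\cong\mathbb R\oplus\mathcal L\oplus\mathcal L^{\otimes2}\oplus\dots\oplus\mathcal L^{\otimes l}.$$
Its total Pontryagin class is $\prod_{n=1}^l(1+n^2h^2)$. Form a multiset by listing $1^2,\dots,l^2$ for each copy of $V_l$ in $V$, and do the same for $W$. Since $h^{2j}\neq0$ for $j<k$, the two multisets have the same elementary symmetric functions in degrees $1,\dots,k-1$. By Newton's identities, their power sums agree in those degrees. Together with $\dim V=\dim W$, this is condition 2 of Lemma 2.

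**3 ⇒ 1.** Appending zero columns to $X$ lets us assume that $m=2k-1+r$. By Lemma 1, it suffices to prove $E_V\cong E_W$.

Suppose first that $k=1$. If $r=3$, then $B=S^3$, and the principal bundle $P\to B$ is trivial because $\pi_2(\mathrm{SO}(3))=0$. If $r=2$, then $m=3$, and every $Q\in P$ has the form $g\operatorname{diag}(1,1,0)g'$ with $g,g'\in\mathrm{SO}(3)$. Adding its cofactor matrix gives $Q+\operatorname{cof}Q=gg'$. This is an equivariant map $P\to\mathrm{SO}(3)$, so $P\to B$ is again trivial. In both cases, $E_V$ and $E_W$ are trivial of the same rank.

Now let $k\ge2$. Let $F$ be the orthogonal complement of the tautological bundle. For both values of $r$,
$$E\oplus F\cong\mathbb R^{2k+1}\oplus\sigma$$
for a line bundle $\sigma$, which is trivial if $r=3$. The operation $\lambda_t(\xi)=\sum_i[\wedge^i\xi]t^i$ takes direct sums to products in $KO(B)[t]$. Since $E$ is oriented of rank three and $[E]=y+3$,
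$$\lambda_t(E)=1+(y+3)t+(y+3)t^2+t^3=(1+t)q(t).$$
Consequently,
$$(1+t)q(t)\lambda_t(F)=(1+t)^{2k+1}(1+\sigma t).$$
Lemma 4 gives $y^k=0$ in $KO(B)$. By Lemma 2, $E_V$ and $E_W$ are stably isomorphic.

If $V\cong W$, we are done. Otherwise, Lemma 3 gives
$$\dim V>6k-3\ge r(2k-1)=\dim B,$$
and (F1) gives $E_V\cong E_W$. ∎

*Proof of Corollary 1.* For part 1, we have $k=1$ exactly when $m\le r+1$. If $k\ge2$, then $V_1$ and $V_0^{\oplus3}$ are inequivalent because their moments $\mu_1$ differ.

For part 2, differences of spaces with types at most $L$ are exactly the integer polynomials in $y$ of degree at most $L$. A nonzero one is divisible by $y^k$ for some choice exactly when $L\ge k$, that is, when $m<2L+r$.

For part 3, write the remainder of $[V]$ modulo $y^k$ as $[W]-[U]$, with types at most $k-1$. Sharpness follows by taking $V=V_{k-1}$ and applying part 2 with $L=k-1$. ∎

*Proof of Theorem 2.* Necessity follows from Theorem 1 by restriction to $\mathrm{SO}(3)$, because replication multiplies every moment by $N$.

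For sufficiency, let $s$ be the determinant representation. The kernel of the restriction map $RO(\mathrm O(3))\to RO(\mathrm{SO}(3))$ is the ideal $(1-s)$. By Lemma 2, $[V]-[W]$ lies in the ideal $(y^k,1-s)$.

We have $\wedge^2E\cong E\otimes s$ and $\wedge^3E\cong s$. Hence $\lambda_t(E)=(1+t)q(t)$ over $\mathcal A=KO(B)/(1-s)$. Since $m\le2k+2$, the bundle $E$ is a summand of the trivial bundle of rank $2k+2$. Lemma 4 with $\sigma=1$ gives $y^k=0$ in $\mathcal A$. Therefore
$$[E_V]-[E_W]\in(1-s)\,KO(B).\tag{3}$$

Choose anticommuting complex Clifford matrices $\Gamma_1,\dots,\Gamma_m$ of size $2^{\lfloor m/2\rfloor}$ with $\Gamma_a^2=I$. Write $\Gamma(u)=\sum_au_a\Gamma_a$. If $u_1,u_2,u_3$ are the rows of $Q\in P$, then $\Gamma(u_1)\Gamma(u_2)\Gamma(u_3)$ is invertible. Its factors anticommute, so it is a linear function of $u_1\wedge u_2\wedge u_3$. It is therefore multiplied by $\det g$ when $Q$ is replaced by $gQ$.

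As a real matrix of size $N=2^{\lfloor m/2\rfloor+1}$, this product trivializes $s^{\oplus N}$. Thus $N(1-s)=0$ in $KO(B)$. By (3), $E_V^{\oplus N}$ and $E_W^{\oplus N}$ are stably isomorphic. Since $N>3(m-3)$, (F1) and Lemma 1 give the required conversion.

Finally, a continuous linear conversion from $V_0^{\oplus N}$ to $s^{\oplus N}$ trivializes $s^{\oplus N}$ over $B$. The 3-planes containing $e_1$ and $e_2$ form a copy of $\mathbb{RP}^{m-3}$, on which $s$ is the tautological line bundle. Apply (F3). ∎

### A.3 Proofs for Section 3.2

**Lemma 5.** *Let $\xi,\eta$ be Euclidean vector bundles of ranks $d\ge1$ and $d+e$ over a compact manifold $B'$. Suppose that a continuous fibre-preserving map $\Psi:\xi\to\eta$ satisfies $\Psi(v)\ne\Psi(-v)$ for all unit $v$. Then $e\ge0$, and the quotient $w(\eta)/w(\xi)$ of total Stiefel–Whitney classes vanishes in degrees above $e$.*

*Proof.* Let $\ell$ be the tautological line bundle over the projective bundle of $\xi$, and put $u=w_1(\ell)$. The odd map $v\mapsto\Psi(v)-\Psi(-v)$ on unit vectors gives a nowhere-zero section of $\operatorname{Hom}(\ell,\eta)$. The top Stiefel–Whitney class of this bundle, $\sum_iw_i(\eta)u^{d+e-i}$, therefore vanishes.

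The mod 2 cohomology of the projective bundle is
$$H^*(B';\mathbb F_2)[u]\Big/\Big(\sum_iw_i(\xi)u^{d-i}\Big).$$
Hence the monic polynomial of $\xi$ divides that of $\eta$. The quotient is homogeneous of total degree $e\ge0$. Set $u=1$. ∎

*Proof of Theorem 3.* Part 1 follows from (F1) and Lemma 1, since $\dim B=3(m-3)$.

For part 2, put $j=m-3$ for $\mathrm O(3)$ and $j=\lfloor(m-3)/2\rfloor$ for $\mathrm{SO}(3)$. We first find a base $B'$ of dimension $\kappa(m)$ on which $w(E)^j$ is nonzero in the top degree.

For $\mathrm O(3)$, take $B'=B$. Projecting $e_4,\dots,e_m$ onto a 3-plane defines a section of $E^{\oplus j}$. Its only zero is $\operatorname{span}(e_1,e_2,e_3)$. Nearby planes are graphs of matrices $A$, and the section equals $A^\top$ to first order. The zero is thus transverse, which gives $w_3(E)^j\ne0$.

For $\mathrm{SO}(3)$, use the map $X(z)$ of Section A.2 with $r=3$ and $k=j+1$. Restrict it to the points $z=(\zeta,i\zeta)$ with $\zeta\in\mathbb C^{j+1}$ a unit vector. Their quotient by $K$ is $B'=\mathbb{CP}^j$. The bundle $E$ pulls back to $\mathcal L\oplus\mathbb R$. Hence $w(E)^j=(1+h)^j$ modulo 2, whose top term $h^j$ is nonzero.

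In either case, choose $a$ with $2^a>3j$, and let $V=V_1^{\oplus(2^a-j)}\oplus H$. Over $B'$ we have $w(E)^{2^a}=1$. For $W=V_0^{\oplus n}\oplus H$, it follows that
$$w(E_W)/w(E_V)=w(E)^j .$$
If $\Phi(X,v)\ne\Phi(X,-v)$ for all $X\in P$ and all unit $v$, Lemma 5 gives $\dim W-\dim V\ge\kappa(m)$. ∎

### A.4 Proofs for Section 3.3

*Proof of Theorem 4.* Put $X=[x_1-x_0,\dots,x_m-x_0]\in\mathbb X_3$. Each node obtains $X$ linearly from its labelled star, because $x_j-x_0=x_{i0}-x_{ij}$, with $x_{ii}=0$.

Let $T$ be the isometric conversion from Theorem 1 or Theorem 3. Define the new layer in three steps: multiply the incoming features by $T(X)^\top$, apply $\Lambda_t$, and multiply the result by $T(X)$. In the first layer, omit the first step. These layers are equivariant and $C^p$. Since $T^\top T=I$, induction gives $\tilde f_i^{(t)}=T(X)f_i^{(t)}$. This proves part 1 and the final assertion.

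For part 2, Theorem 3 gives an analytic isometric conversion $A(X):V\to V_0^{\oplus n}$ with $n=\dim V+3(m-3)$. Consider the equivariant layer
$$f_i^{(1)}=A(X)^\top f_i^{(0)} .\tag{4}$$
Suppose that a continuous $W$-network retains it at time $t'$. Given $(X,v)$, assign the attributes $A(X)v$ to every node, and let $\Phi(X,v)$ be the resulting feature $\tilde f_0^{(t')}$.

The attributes do not change when $(X,v)$ is replaced by $(gX,gv)$. Hence $\Phi$ is continuous and equivariant. It is injective in $v$, because it determines $f_0^{(1)}=v$. Theorem 1 then forces the moments to agree. ∎

*Proof of Remark 2.* Every node can rank all nodes by their distance to the centroid. This ranking is invariant and locally constant, so it can replace the labels in the preceding constructions.

The map $\Phi$ in part 2 is now defined only on an invariant open subset of $\mathbb X_3$. However, the implication 2 ⇒ 3 of Theorem 1 needs only a continuous $K$-equivariant map from $Z$ into that subset.

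To construct one, place $x_0,\dots,x_m$ on the third axis at strictly increasing distances from their centroid. Displace $x_a$ horizontally by $\varepsilon z_a$ for $1\le a\le2k$. For small $\varepsilon>0$, the ranking is unchanged for all $z\in Z$. The first two rows of $X$ are independent and vanish in column $2k+1$, where the third row is nonzero. Thus $X$ has rank three. ∎

*Proof of Theorem 5.* **The space of stars.** Let $M$ be the set of stars with at most $\Delta$ distinct pairs, no repetitions, and trivial stabilizer. By the slice theorem, $M$ is open in the disjoint union of the corresponding unordered configuration spaces. The group acts freely, so $M/G$ is a smooth manifold whose components have dimension at most $3\Delta-3$.

Put $c=\dim U+3\Delta-3$. By (F1), there are smooth equivariant families of linear isometries
$$T(S):V\to W,\qquad A(S):U\to V_0^{\oplus c},\qquad S\in M .$$
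The $c$ columns of $A(S)^\top$ are equivariant $U$-valued functions, and they span $U$ at every $S$.

Apply Whitney's theorem separately for each number of neighbors, and append that number as a coordinate. This gives a proper smooth embedding $\phi:M/G\to\mathbb R^{6\Delta}$. Define
$$\iota(S)=\big(\phi(G\cdot S),\,A(S)^\top\big)\in H .$$

**The map $\iota$ is a closed equivariant embedding.** It is equivariant by construction. It is proper because $\phi$ is proper and $G$ is compact.

If $\iota(S')=\iota(S)$, the first component gives $S'=gS$ for some $g$. The second shows that $g$ fixes a spanning set of $U$. Faithfulness gives $g=1$, so $\iota$ is injective.

Similarly, a tangent vector in the kernel of $d\iota$ is tangent to the orbit, by the first component. It comes from a Lie algebra element that annihilates a spanning set of $U$, by the second. Faithfulness makes this element zero, so $\iota$ is an immersion.

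**The simulation.** Extend $T\circ\iota^{-1}$ smoothly from the closed submanifold $\iota(M)$ to $H$, and average over $G$. We obtain a smooth equivariant map $\widetilde T:H\to\operatorname{Hom}(V,W)$ with $\widetilde T\circ\iota=T$. Put $D(w,\eta)=\widetilde T(\eta)^\top w$. Then
$$D\big(T(S)v,\iota(S)\big)=v .$$
Define
$$\tilde f_i^{(t+1)}=\Big(T(S_i)\,\Lambda_t\big(c_i,\,D(\tilde f_i^{(t)}),\,\{\!\!\{(c_j,D(\tilde f_j^{(t)}),x_{ij}):j\in\mathcal N_i\}\!\!\}\big),\ \iota(S_i)\Big),$$
omitting $D$ when $t=0$. This is an equivariant $C^p$ layer of the form (1). By induction, $\tilde f_i^{(t)}=(T(S_i)f_i^{(t)},\iota(S_i))$ for $t\ge1$. Hence $D(\tilde f_i^{(t)})=f_i^{(t)}$.

**Optimality.** With $\Delta+1$ labels, we have $\mathcal K_\Delta\subset\mathcal S_\Delta$. Let $V$ be the space given by Theorem 3(2) for $H'$ and $m=\Delta$, and let $W=V_0^{\oplus(\dim V+b)}$.

By (F1), there is a smooth equivariant family of isometries $A'(S):V\to V_0^{\oplus n}$ on $M$, for $n=\dim V+3\Delta$. Consider the smooth layer $f_i^{(1)}=A'(S_i)^\top f_i^{(0)}$. By assumption, a continuous $(W\oplus H')$-network retains it.

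Restrict to $\mathcal K_\Delta$ and give every node the attributes $A'(S_0)v$. As in the argument following (4), the feature at node 0 is a continuous conversion from $V$ to $W\oplus H'$ over $\mathbb X_3$. Theorem 3(2) gives $b+\dim H'\ge\kappa(\Delta)$. ∎
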